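# Limits of residual-based trust regions for topology optimization with on-the-fly model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yano, Huang, and Zahr accelerate topology optimization by minimizing a reduced-order model over a sublevel set of its residual norm. They state that this method is globally convergent for every twice continuously differentiable objective. We show that the statement is false and determine how much of it survives.

On a cantilever beam in their formulation, the method never leaves its non-critical starting point if every candidate attains half of the optimal model decrease. This holds for an open set of starting points, all radii, and all basis sizes. We then consider arbitrary positive semidefinite element matrices with at least four degrees of freedom, exact subproblem solves, and objectives that depend only on the displacement. In this class, convergence holds for all structures if and only if the objective is a function of compliance. With the smallest basis, exact solves, and small radii, the method also fails on an open set of problems.

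For compliance, accurate subproblem solves give linear convergence in the unpenalized case, at a mesh-independent rate if the residual is measured in a dual norm. For a penalized bar with $N$ elements started near its optimum, a fixed reduction of the optimality gap takes, in the worst case, $\Theta(N^4)$ accepted steps with distance-based regions, $\Theta(N^2)$ with the Euclidean residual, and $O(1)$ with the dual norm. The upper bounds assume that the initial radius is not too small. The two lower bounds assume bases of dimension at most $N/4$ and one, respectively.

## 1. Introduction

Most of the cost of density-based topology optimization is spent solving a high-dimensional model (HDM) of the structure at each design. On-the-fly model reduction replaces many of these solves with a reduced-order model (ROM) built from earlier solutions. A trust region limits how far the design may move before the ROM is rebuilt.

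Three kinds of trust region are in use. The first is a ball in design space [2, 3, 4], to which classical theory applies [5]. The second is a sublevel set of a bound on the error in the objective [6, 7, 8]. The third is a sublevel set of the norm of the state residual [9, 10], which is attractive because it needs no stability constants. The state residual is also a common trigger for basis updates [11], while some recent methods monitor the adjoint equation as well [12, 13].

The work closest to ours is that of Yano, Huang, and Zahr [1], who apply the third kind of region to topology optimization. Their Theorem 8 asserts global convergence for every $C^2$ objective and every basis size. In their experiments, all on compliance, residual-based and distance-based regions perform about equally. They anticipate an advantage for the residual once the subproblems are solved more accurately. We examine both the theorem and this expectation.

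Our first contribution is to identify the objectives for which the residual-based method is globally convergent. We give a counterexample to [1, Theorem 8] with bilinear elements, a Helmholtz filter, and the material model and acceptance threshold of that paper (Theorem 1). We then show that, among objectives of the displacement alone, every one that is not a function of compliance fails on some algebraic structure under exact subproblem solves (Theorem 2). For the smallest basis, we also give a failure that survives perturbation of the stiffness, load, and objective (Theorem 3). The experiments in [1] are not affected.

Our second contribution is to quantify what a residual-based region gains for compliance. We prove linear convergence under a convexity hypothesis (Theorem 4). On a penalized bar, we prove matching lower bounds that separate three trust regions (Theorem 5). To our knowledge, neither the characterization nor these bounds were known.

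Section 2 describes the problem and the method. Sections 3 and 4 state the results on convergence and cost, and Section 5 concludes. The proofs are in the appendices.

## 2. Topology optimization with on-the-fly model reduction

We recall the optimization problem (Section 2.1) and the method of [1] (Section 2.2), and then introduce the mesh used in our examples (Section 2.3). Norms are Euclidean unless marked otherwise, and $c,C$ denote positive constants that may change from line to line.

### 2.1. Optimization problem

A *structure* consists of:

- symmetric positive semidefinite matrices $K_1,\dots,K_N\in\mathbb R^{n\times n}$ whose sum $K_{\rm s}$ is positive definite;
- a load $f\ne0$;
- a filter matrix $F$ with nonnegative entries and unit row sums;
- a volume bound $V>0$.

The feasible set is $\mathcal C=\{\psi\in[0,1]^N:\sum_e\psi_e\le V\}$. With $\rho=F\psi$ and $\alpha_e=\alpha(\rho_e)$, the stiffness matrix is
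$$K(\psi)=\sum_e\alpha_eK_e,\qquad \alpha(\rho)=\rho_l+(1-\rho_l)\rho^p,\qquad \rho_l=10^{-3}.$$
We take $p=3$ unless stated otherwise.

For a $C^2$ objective $j(u,\rho)$, the state, reduced objective, and adjoint are
$$u(\psi)=K(\psi)^{-1}f,\qquad J(\psi)=j(u(\psi),\rho),\qquad \lambda(\psi)=K(\psi)^{-1}\nabla_uj(u(\psi),\rho).$$
Compliance is $j=f^Tu$. A design is critical if the following measure vanishes:
$$\chi(\psi)=\max\{-\nabla J(\psi)^Td:\ \psi+d\in\mathcal C,\ \|d\|\le1\}.$$

### 2.2. Galerkin model and trust-region method

At the center $\psi^k$, the method selects a space $\mathcal V_k$ that contains $u(\psi^k)$ and $\lambda(\psi^k)$. This space lies in the span of the states and adjoints at $\psi^0,\dots,\psi^k$. This covers every truncation size in [1], provided modes with zero singular value are discarded. The basis is *minimal* if $\mathcal V_k=\operatorname{span}\{u(\psi^k),\lambda(\psi^k)\}$.

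The ROM state and adjoint $\hat u_k(\psi),\hat\lambda_k(\psi)\in\mathcal V_k$ make the residuals
$$r_k=K\hat u_k-f,\qquad r_k^{\rm adj}=K\hat\lambda_k-\nabla_uj(\hat u_k,\rho)$$
orthogonal to $\mathcal V_k$. The model is $m_k=j(\hat u_k,\rho)$. Galerkin orthogonality gives
$$f^Tu-f^T\hat u_k=r_k^TK^{-1}r_k=\min_{v\in\mathcal V_k}\|u-v\|_K^2. \tag{1}$$

The trust region is $\mathcal B_k=\{\psi\in\mathcal C:\vartheta_k(\psi)\le\Delta_k\}$. We consider three constraints:
$$\vartheta_k^{\rm dist}=\|\psi-\psi^k\|,\qquad \vartheta_k^{\rm res}=\|r_k\|,\qquad \vartheta_k^{\rm dual}=(r_k^TK_{\rm s}^{-1}r_k)^{1/2}.$$
The first two are those of [1]. The *residual-based method* uses $\vartheta^{\rm res}_k$.

Write $\operatorname{pred}(\psi)=J(\psi^k)-m_k(\psi)$ and $\operatorname{ared}(\psi)=J(\psi^k)-J(\psi)$. For a fixed $\theta\in(0,1]$, a candidate $\hat\psi\in\mathcal B_k$ is *$\theta$-accurate* if
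$$\operatorname{pred}(\hat\psi)\ge\theta\max_{\mathcal B_k}\operatorname{pred}.$$
It is *exact* if $\theta=1$.

Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, and $0<\Delta_0\le\Delta_{\max}$. The candidate becomes the next center if $\varrho_k=\operatorname{ared}(\hat\psi)/\operatorname{pred}(\hat\psi)\ge\eta_1$. The next radius satisfies
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\varrho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k],&\eta_1\le\varrho_k<\eta_2,\\ [\Delta_k,\Delta_{\max}],&\varrho_k\ge\eta_2.\end{cases}$$
A run stops if it reaches a critical point. We call it *convergent* if it stops or if $\liminf_k\chi(\psi^k)=0$.

The next two results are standard in substance; see [1, 5, 14]. Their proofs are in Appendix A.

**Lemma 1.** *For each structure and objective, uniformly in $k$ and $\psi\in\mathcal C$,*
$$\|r_k\|+\|r_k^{\rm adj}\|\le C\|\psi-\psi^k\|,\qquad |J-m_k|\le C\|r_k\|\big(\|r_k\|+\|r_k^{\rm adj}\|\big).$$
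*If $\vartheta_k\le C\|\psi-\psi^k\|$, then $\theta$-accurate candidates satisfy the fraction of Cauchy decrease condition*
$$\operatorname{pred}(\hat\psi)\ge c\,\theta\,\chi(\psi^k)\min\{\chi(\psi^k),\Delta_k,1\}. \tag{2}$$

**Proposition 1.** *Every run with $\theta$-accurate candidates is convergent in each of the following cases:*

1. *$\vartheta_k=\vartheta_k^{\rm dist}$ or $\vartheta_k=\|r_k\|+\|r_k^{\rm adj}\|$;*
2. *$\vartheta_k=\vartheta_k^{\rm res}$, and $j$ depends only on $f^Tu$ and $\rho$ where $f^Tu>0$.*

### 2.3. A strip of bilinear elements

We mesh $(0,N)\times(-\frac12,\frac12)$ with $N$ unit bilinear elements and clamp the edge $x=0$. Young's modulus is one, Poisson's ratio is zero, and $V=N/2$.

*Filter.* As in [1], we solve $-R^2\nabla^2\phi+\phi=\psi$ with Neumann conditions on the same mesh and average the nodal values over each element. We choose $R^2=1/6$. The solution is independent of $y$, and the one-dimensional element matrix is $\frac12I$. Hence
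$$\rho_e=\tfrac14(\psi_{e-1}+2\psi_e+\psi_{e+1}),\qquad \psi_0:=\psi_1,\quad\psi_{N+1}:=\psi_N. \tag{3}$$
This $F$ is symmetric. For $0\le i<N$, its $i$th eigenvector has entries $\cos(\pi i(e-\frac12)/N)$ and eigenvalue $\cos^2(\pi i/2N)$.

*Bending.* The fields that are odd under reflection in $y=0$ have the form $(-y\varphi(x),w(x))$, with $\varphi$ and $w$ piecewise linear. They are parametrized by the strains
$$\xi_e=w_e-w_{e-1}-\tfrac12(\varphi_e+\varphi_{e-1}),\qquad\beta_e=\varphi_e-\varphi_{e-1}.$$
Direct integration gives
$$u^TK_eu=\tfrac12\xi_e^2+\tfrac18\beta_e^2,\qquad w_i=\sum_{e\le i}\big(\xi_e+(i-e+\tfrac12)\beta_e\big).$$
A unit transverse load spread over the section $x=i$ therefore produces
$$\xi_e=2/\alpha_e,\qquad\beta_e=8(i-e+\tfrac12)/\alpha_e\qquad(e\le i), \tag{4}$$
and no strain for $e>i$. For a general field, $w_i$ denotes the mean transverse displacement at $x=i$.

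*Tension.* A unit axial load spread over $x=N$ produces a purely axial field with strains $1/\alpha_e$. An axial field with element stresses $\sigma_e$ has a residual $r$ satisfying
$$\|r\|^2=\tfrac12\sum_{e=1}^N(\sigma_e-\sigma_{e+1})^2,\qquad r^TK_{\rm s}^{-1}r=\sum_{e=1}^N(\sigma_e-1)^2, \tag{5}$$
where $\sigma_{N+1}:=1$. The Galerkin solution in $\operatorname{span}\{u(\psi^k)\}$ has stresses
$$\sigma_e=\frac{a_e}{\sum_i\pi_ia_i},\qquad a_e=\frac{\alpha_e}{\alpha_e^k},\qquad \pi_e=\frac{1/\alpha_e^k}{\sum_i1/\alpha_i^k}. \tag{6}$$

## 3. Objectives for which the residual-based method is globally convergent

We present a finite element counterexample (Section 3.1), characterize the objectives that are safe (Section 3.2), and consider perturbations of the data (Section 3.3). The proofs are in Appendix B.

### 3.1. Cantilever beam with an overhang

Apply a unit transverse load to the strip at $x=2$, so that $f^Tu=w_2$. We maximize the ratio of the tip deflection to the deflection under the load:
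$$j(u)=-w_N/w_2.$$
Every HDM and ROM state that occurs has $w_2>1$. We may therefore modify the denominator on $\{w_2<1\}$ to make $j$ smooth everywhere.

**Theorem 1.** *For all sufficiently large $N$, every $\psi^0\in\mathcal C\cap[0.45,0.55]^N$ is non-critical. At this center, for every radius, every $\frac12$-accurate candidate of the residual-based method has $\varrho\le1/11$.*

*Hence, for $\eta_1=0.1$, every run with such candidates remains at $\psi^0$ forever, whatever the basis size and radius updates.*

The overhang is unstrained in the primal problem but holds almost all of the adjoint strain energy. Removing its material leaves $J$ unchanged and barely affects the residual. It does, however, multiply the predicted decrease by a large factor. An accurate subproblem solver exploits this at every radius.

**Remark 1.** By Lemma 1, these candidates are admissible in [1, Algorithm 2], so Theorem 1 disproves [1, Theorem 8]. The proof in [1] uses the constraint $\|r_k\|^{1-\epsilon}$, and the authors note that $\epsilon=0$ violates their error-bound assumption. For $\epsilon>0$, however, this constraint generally has an unbounded gradient near the center, contrary to their Assumption 4.2. No exponent avoids the example, because a change of exponent only relabels the radii.

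### 3.2. Characterization of the objectives

**Theorem 2.** *Fix $n\ge4$, a load $f\ne0$, an objective $j\in C^2(\mathbb R^n)$ of the displacement alone, and the parameters of the method. The following are equivalent:*

1. *On the half-space $\{f^Tu>0\}$, $j$ is a function of $f^Tu$.*
2. *For every structure with load $f$ and every starting point, every run of the residual-based method with exact candidates is convergent.*

*If the first statement fails, there are a four-element structure with $F=I$ and a non-critical starting point at which every exact candidate strictly increases $J$, for every radius in $(0,\Delta_{\max}]$.*

In particular, a linear output $\ell^Tu$ is safe exactly when $\ell$ is a multiple of $f$. Other objectives need a safeguard, such as the adjoint residual in Proposition 1.

### 3.3. Failure on an open set of problems

The preceding examples contain elements with exactly zero strain. The next one uses a feature of every structure: multiplying all $\alpha_e$ by a common factor leaves the residual equal to zero.

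**Theorem 3.** *For the two-element strip in tension, there are a smooth objective $j(u,\rho)$ and a number $\bar\Delta>0$ with the following property. Perturb the element matrices, the load, and the objective (in $C^2$ on a large ball) by sufficiently small amounts, within the class of structures. Then there is a nonempty open set of starting points from which every run of the residual-based method with minimal bases, exact candidates, and $\Delta_{\max}\le\bar\Delta$ satisfies $\inf_k\chi(\psi^k)>0$.*

## 4. Cost of compliance minimization

We now take $j=f^Tu$. We give a general upper bound (Section 4.1) and show that it is attained (Section 4.2). Let $\psi^*$ be a global minimizer and $G_k=J(\psi^k)-J(\psi^*)$. Each iteration costs one HDM solve. The proofs are in Appendix C.

### 4.1. Linear convergence

**Assumption 1.** There are $\omega>0$ and $\Lambda\ge1$ such that, for all $k$ and all $\psi_t=\psi^k+t(\psi^*-\psi^k)$ with $t\in[0,1]$:

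1. $J-m_k\le\vartheta_k^2/\omega$ on $\mathcal C$;
2. $J(\psi_t)\le J(\psi^k)-tG_k$;
3. $\vartheta_k(\psi_t)^2\le\omega\Lambda t^2G_k$.

**Theorem 4.** *Suppose that Assumption 1 holds, the candidates are $\theta$-accurate, and $\Delta_0\ge D_0:=(\omega G_0/\Lambda)^{1/2}>0$. Then each accepted step satisfies*
$$G_{k+1}\le\Big(1-\frac{\eta_1(1-\eta_2)\gamma_1\theta^2}{\Lambda}\Big)G_k.$$
*If also $\Delta_{k+1}\le\gamma_3\Delta_k$ for some $\gamma_3\ge1$, then for $\epsilon\le\frac12$ the method reaches $G_k\le\epsilon G_0$ within*
$$O\big(\Lambda\log(1/\epsilon)+\log(\Delta_0/D_0)\big)$$
*iterations. The implied constant depends only on $\theta$ and the $\eta_i,\gamma_i$.*

*For $p=1$, Assumption 1 holds for every structure and starting point, with $\Lambda=\rho_l^{-3}$ for $\vartheta^{\rm dual}$ and $\Lambda=\rho_l^{-3}\operatorname{cond}(K_{\rm s})$ for $\vartheta^{\rm res}$.*

Neither strong convexity nor an invertible filter is needed. The residual measures steps in a metric comparable to the curvature of $J$. A similar mechanism gives global linear convergence of Newton's method under Hessian stability [15].

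**Remark 2.** The theorem counts HDM solves only. Each evaluation of $\vartheta^{\rm dual}$ also needs triangular solves with a factorization of $K_{\rm s}$, which is computed once. The constant $\rho_l^{-3}$ is large, and we have not tried to optimize it.

### 4.2. Penalized bar

**Theorem 5.** *Consider the strip in tension with $p=3$.*

1. *If $G_0\le1$, then Assumption 1 holds for every basis size, with $\Lambda=C$ for $\vartheta^{\rm dual}$, $\Lambda=CN^2$ for $\vartheta^{\rm res}$, and $\Lambda=CN^4$ for $\vartheta^{\rm dist}$.*
2. *Let $N$ be sufficiently large in terms of $\eta_1\theta$. In each case below, there is a starting point with $0<G_0\le1/N$ from which every run with $\theta$-accurate candidates and arbitrary radii needs the stated number of accepted steps to reach $G_k\le\epsilon_0G_0$:*
   - *at least $c\,\eta_1\theta N^4$ for $\vartheta^{\rm dist}$, if $\dim\mathcal V_k\le N/4$;*
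   - *at least $c\,\eta_1\theta N^2$ for $\vartheta^{\rm res}$, if the bases are minimal.*

*The constants $c$, $C$, and $\epsilon_0$ are absolute.*

On this problem, the residual improves the worst-case count by a factor of order $N^2$ over distance, in line with the expectation in [1]. With minimal bases, its Euclidean norm loses another factor of order $N^2$ against the dual norm.

## 5. Conclusion

Under exact subproblem solves, the state residual defines a safe trust region for all structures only when the displacement objective is a function of compliance. Including the adjoint residual restores convergence for every $C^2$ objective. For compliance, a residual-based region can be far more efficient than a ball, and the choice of norm determines the mesh dependence.

Three questions remain open. We do not know whether Theorem 3 extends to bases that retain earlier snapshots. The same is true of the $N^2$ lower bound in Theorem 5. Finally, the truncated moving-asymptotes solver used in the experiments of [1] has no accuracy guarantee, and our results neither prove nor disprove its convergence.

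## Appendix A. Proofs of the sufficient conditions for convergence

*Proof of Lemma 1.* The eigenvalues of $K(\psi)$ lie in a fixed compact subset of $(0,\infty)$. Thus $u$ is Lipschitz, $\hat u_k$ is uniformly bounded, and Galerkin projection is uniformly quasi-optimal.

Since $u(\psi^k)\in\mathcal V_k$, we have $\|\hat u_k-u\|\le C\|\psi-\psi^k\|$. It follows that $K^{-1}\nabla_uj(\hat u_k,\rho)$ is within $C\|\psi-\psi^k\|$ of $\lambda(\psi^k)\in\mathcal V_k$. Its Galerkin projection is $\hat\lambda_k$, so both residual bounds follow.

Taylor expansion at $\hat u_k$, with $u-\hat u_k=-K^{-1}r_k$ and $\hat\lambda_k^Tr_k=0$, gives
$$J-m_k=(r_k^{\rm adj})^TK^{-1}r_k+O(\|r_k\|^2).$$

Finally, let $d$ attain $\chi=\chi(\psi^k)$. The preceding bounds give $m_k(\psi^k+td)\le J(\psi^k)-t\chi+Ht^2$ for $t\in[0,1]$ and a uniform $H$. Taking $t=\min\{\chi/2H,\Delta_k/C,1\}$ proves (2). ∎

*Proof of Proposition 1.* In each case (2) holds, and $|J-m_k|\le C\vartheta_k^2$ by Lemma 1 or (1). Suppose that $\chi(\psi^k)\ge\epsilon>0$ for all large $k$. Then
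$$|\varrho_k-1|\le \frac{C\Delta_k^2}{\theta\epsilon\min\{\epsilon,\Delta_k,1\}}.$$
Thus $\varrho_k\ge\eta_2$ whenever $\Delta_k$ is below a fixed threshold, and the radii stay bounded away from zero. Infinitely many steps are therefore accepted. By (2), all but finitely many of them lower $J$ by at least a fixed amount, which is impossible on a compact set. ∎

## Appendix B. Proofs of failure of convergence

### B.1. Proof of Theorem 1

All constants in this proof are independent of $N$ and of the designs.

*Step 1: the starting point is not critical.* By (4),
$$w_2=\frac{20}{\alpha_1}+\frac4{\alpha_2},\qquad J=-1-(N-2)\frac{\alpha_1+3\alpha_2}{\alpha_1+5\alpha_2}.$$
Thus $J$ has a negative derivative with respect to $\alpha_1/\alpha_2$. Moving material from $\psi_N$ to $\psi_1$ is feasible and raises $\rho_1$ three times as fast as $\rho_2$. Since $\alpha'/\alpha\in[5,7]$ on $[0.45,0.55]$, this is a descent direction.

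*Step 2: the reduced space.* Put $u_0=u(\psi^0)$, $J_0=J(\psi^0)$, and $A_e=\alpha_e^0K_e$. Then $K(\psi)=\sum a_eA_e$ with $a_e=\alpha_e/\alpha_e^0\in[\rho_l,11]$. Since $u_0\in\mathcal V_0$,
$$f^Tu\ge f^T\hat u_0\ge\frac{(f^Tu_0)^2}{u_0^TKu_0}\ge\frac{24}{11},$$
so the modification of $j$ plays no role.

Let $\ell^Tv=w_N(v)$, $b=\ell+J_0f$, and $z=K(\psi^0)^{-1}b$. Then
$$j(v)=J_0-\frac{b^Tv}{f^Tv},\qquad b^Tu_0=f^Tz=0.$$
The adjoint is a nonzero multiple of $z$, so $\mathcal V_0=\operatorname{span}\{u_0,z\}$.

The energies $E_e=u_0^TA_eu_0$ vanish except for $E_1=20/\alpha_1^0$ and $E_2=4/\alpha_2^0$. Write $E=E_1+E_2$ and $\pi_e=E_e/E$. By (3), $|\rho_1^0-\rho_2^0|\le0.05$, so $\alpha_1^0$ and $\alpha_2^0$ differ by a factor of at most $(10/9)^3$. Hence
$$3\le\pi_1/\pi_2\le7. \tag{7}$$

The cross terms $z^TA_eu_0$ vanish for $e\ge3$ and sum to zero. Formula (4) gives
$$q:=z^TA_2u_0=\frac{4(N-1+J_0)}{\alpha_2^0}=\frac{8(N-2)}{\alpha_1^0+5\alpha_2^0}.$$
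The energies $s_e=z^TA_ez$ are all $O(N^2)$, and $s_e=(2+8(N-e+\frac12)^2)/\alpha_e^0$ for $e\ge3$. Thus $S=\sum s_e$ is of order $N^3$. Define
$$\bar a=\frac1S\sum_ea_es_e,\qquad d=a_1-a_2,\qquad \tau=\frac d{\pi_1a_1+\pi_2a_2},\qquad Q=\frac qE.$$

*Step 3: the reductions and the residual.* Write $\hat u_0=c_1u_0+c_2z$. The two Galerkin equations give
$$c_2=c_1\frac{qd}{S\bar a},\qquad c_1=\Big(\pi_1a_1+\pi_2a_2-\frac{q^2d^2}{ES\bar a}\Big)^{-1}. \tag{8}$$
The HDM strains are those of $u_0$ divided by $a_e$. Therefore $f^Tu=E_1/a_1+E_2/a_2$ and $b^Tu=q(1/a_2-1/a_1)$. We obtain
$$\operatorname{pred}=\frac{Qd}{\bar a}=\frac{Qa_2\tau}{\bar a(1-\pi_1\tau)},\qquad
\operatorname{ared}=\frac{Qd}{\pi_1a_2+\pi_2a_1}=\frac{Q\tau}{1-(\pi_1-\pi_2)\tau}. \tag{9}$$

We have $q^2/S=O(1/N)$ and $\|Kz\|=O(S^{1/2})$. Together with (8) and $f=A_1u_0+A_2u_0$, this yields
$$r_0=\tau y+O(|\tau|N^{-1/2}),\qquad y=\pi_2A_1u_0-\pi_1A_2u_0.$$
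At the nodes on $x=2$, the vector $y$ equals $-\pi_1f$. Hence $\|y\|\ge c$, and uniformly on $\mathcal C$,
$$\|r_0\|=|\tau|\,\|y\|\,\big(1+O(N^{-1/2})\big). \tag{10}$$

*Step 4: comparison designs.* For $0\le h\le0.45$, consider the feasible design
$$\psi(h)=(\psi_1^0+h,\ \psi_2^0,\ \psi_3^0,\ 0,\dots,0).$$
It has $a_2\ge1$ and $\rho_e=0$ for $e\ge5$. For large $N$,
$$\bar a\le\rho_l/\alpha(0.45)+O(1/N)\le1/90.$$

At $h=0$ we have $\tau=0$. At $h=0.45$, the densities $\rho_1$ and $\rho_2$ have increased by $0.3375$ and $0.1125$. The ratio $\alpha(\rho)/\rho^3$ is decreasing and lies in $[1,1.011]$ on $[0.45,1]$, so
$$a_1\ge\frac{(1+0.3375/0.55)^3}{1.011}>4,\qquad a_2\le(1+0.1125/0.45)^3<2.$$
Thus $\operatorname{pred}(\psi(0.45))\ge180Q$.

For every radius, the trust region contains a design $\psi(h)$ with $\tau>0$. A $\frac12$-accurate candidate $\hat\psi$ therefore has positive predicted decrease, and its value $\hat\tau$ is positive. By (10), for large $N$, every feasible design with $0\le\tau\le0.9\hat\tau$ lies in the trust region. There are two cases.

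- Suppose some $\psi(h)$ has $\tau=0.9\hat\tau$. By (7), $0.9\pi_1\ge\pi_1-\pi_2$. Then (9) gives $\operatorname{pred}(\psi(h))\ge81\operatorname{ared}(\hat\psi)$.
- Otherwise, continuity shows that $\psi(0.45)$ lies in the trust region. Its predicted decrease is at least $180Q$, whereas $\operatorname{ared}(\hat\psi)\le Q/\pi_2\le8Q$.

In both cases $\max_{\mathcal B_0}\operatorname{pred}\ge22\operatorname{ared}(\hat\psi)$, so $\varrho\le1/11$. A rejection changes neither the center nor the span of the snapshots. The argument therefore applies at every iteration. ∎

### B.2. Proof of Theorem 2

Proposition 1 shows that the first statement implies the second. Suppose that the first fails. The level sets of $f^Tu$ are connected, so there is a point $u_0$ with $E:=f^Tu_0>0$ at which $g=\nabla j(u_0)$ is not a multiple of $f$.

*Step 1: coordinates.* Put $g_1=g^Tu_0$, $t_1=f/E$, and $t_2=g-g_1t_1$. Choose $v$ with $t_1^Tv=0$ and $t_2^Tv=1$. Let $t_3,\dots,t_n$ be an orthogonal basis of $\{u_0,v\}^\perp$. All of these have unit length except for $\|t_4\|=L\ge1$, which we choose last.

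The matrix $T$ with rows $t_i^T$ is invertible, and $T^{-1}$ is bounded independently of $L$. We set $K_e=E\,T^T\tilde K_eT$ and use the coordinates $\tilde u=Tu$. In these coordinates, $u_0$ and the load both become the unit vector $e_1$, and the gradient of $j$ at $u_0$ becomes $g_1e_1+e_2$. Residuals transform as $r=E\,T^T\tilde r$.

*Step 2: the structure.* Let $\zeta=1/(100(1+|g_1|))$ and $\beta=g_1\zeta$, so that $|\beta|\le0.01$. Define
$$a=\zeta e_1+\tfrac1{10}e_2+e_3,\qquad A=\frac{aa^T}\zeta,\qquad B=(e_2-e_3)(e_2-e_3)^T,\qquad P=\frac{(e_1+e_4)(e_1+e_4)^T}{10},$$
and
$$\tilde K_1=\sigma A,\qquad\tilde K_2=\frac B{4(1-\rho_l)},\qquad\tilde K_3=\frac P{\rho_l},\qquad\tilde K_4=I-\alpha(\tfrac12)\tilde K_1-\tilde K_2-P.$$
The last matrix is positive definite for small $\sigma>0$. Take $F=I$, $V=4$, and $\psi^0=(\frac12,1,0,1)$. Then $\tilde K(\psi^0)=I$, and the reduced space is $\operatorname{span}\{e_1,e_2\}$.

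At a general design,
$$\tilde K=I+xA-yB+\mu_3P-\mu_4\tilde K_4,$$
where
$$x=\sigma\big(\alpha_1-\alpha(\tfrac12)\big),\qquad y=\frac{1-\alpha_2}{4(1-\rho_l)},\qquad\mu_3=\frac{\alpha_3}{\rho_l}-1,\qquad\mu_4=1-\alpha_4.$$
Here $\mu_3,\mu_4\ge0$. Put $\mu=\mu_3+\mu_4$ and $s=y/(1-y)\in[0,\frac13]$.

*Step 3: expansions.* The eigenvalues of $\tilde K$ lie in $[\rho_l,1/\rho_l]$, so the first coordinate of the ROM state is at least $\rho_l$. Also $\tilde K_{41}=\mu/10$ and $\tilde K_{42}=0$. Only the third and fourth entries of $\tilde r$ can be nonzero. Hence
$$\|r\|^2=E^2(\tilde r_3^2+L^2\tilde r_4^2),\qquad\mu\le C\|r\|/L. \tag{11}$$

At $x=\mu=0$, both the HDM and ROM states equal $e_1$. Their derivatives in $x$ are $-(I-yB)^{-1}a$ and $-\zeta e_1-\frac{1+s}{10}e_2$, respectively. Consequently,
$$\operatorname{pred}\approx x\Big(\beta+\frac{1+s}{10}\Big),\qquad\tilde r_3\approx x\Big(1-\frac s{10}\Big),\qquad\operatorname{ared}\approx x\Big(\beta+\frac{0.1-s}{1-s}\Big), \tag{12}$$
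where each error is at most $C_1(x^2+\mu)$ and $C_1$ is independent of $\sigma$ and $L$. Fix $\sigma$ with $C_1\sigma\le10^{-3}$. Taking $s=\mu=0$ in (12) shows that $\psi^0$ is not critical.

*Step 4: exact candidates.* Designs with $s=\mu=0$ and small $x>0$ show that $\max\operatorname{pred}\ge c\Delta$ for all $\Delta\le\Delta_{\max}$, with $c$ independent of $L$. By (11) and (12), we can fix $L$ so large that every exact candidate has $x\ge c\Delta$ and $C_1\mu\le10^{-3}x$. Its errors in (12) are then at most $0.002x$.

Suppose the candidate has $s<\frac16$. The design with the same $x$, with $s=\frac13$, and with $\mu=0$ has a smaller residual and a larger predicted decrease, because $1/60>0.003$. This contradicts exactness. Hence $s\ge\frac16$, and
$$\operatorname{ared}\le x\big(0.01-\tfrac1{15}+0.002\big)<0.$$
Every step is rejected. ∎

### B.3. Proof of Theorem 3

*Step 1: the objective.* We use the design coordinates $s=\log\alpha_1$ and $t=\log(\alpha_1/\alpha_2)$. Choose disjoint compact intervals $I_a,I_b\subset(\log\alpha(0.1),\log\alpha(0.4))$. Choose $t_0\in(0,0.1)$ so that $(I_a\cup I_b)\times[-2t_0,2t_0]$ lies in the interior of $\mathcal C$.

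Let $W\ge0$ be smooth, with a zero inside each interval and $W\ge1$ outside them. Let $\nu$ be smooth, with values in $[0,1]$, equal to zero on $I_a$ and to one on $I_b$. Writing $u_1$ for the mean axial displacement at $x=1$, set
$$j=\Phi+(1-\nu(s))\,w_2+M\nu(s)\,(u_1-1/\alpha_1),\qquad\Phi=W(s)-(1+\nu(s))\,t.$$
For the unperturbed data, $J=\Phi$.

*Step 2: estimates that survive perturbation.* Consider a center $(s_k,t_k)\in I_a\times[-t_0,t_0]$. Its adjoint is a bending field, which is orthogonal to the load and $K$-orthogonal to all axial fields. The ROM state is therefore given by (6), with $a_1/a_2=e^{t-t_k}$.

Both $\sigma_1-\sigma_2$ and $\sigma_1-1$ are $t-t_k$ times a positive continuous function. The ROM error in $u_1$ is $(\sigma_1-1)/\alpha_1$. Hence, with $c\le C$ independent of $M$:

1. $\mathcal C\cap\{|t-t_k|\le c\Delta_k\}\subset\mathcal B_k\subset\{|t-t_k|\le C\Delta_k\}$;
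2. $|m_k-J|\le|t-t_k|$ for $s\in I_a$;
3. $m_k-J$ is $t-t_k$ times a number at least $cM$, for $s\in I_b$.

We choose the constants with room to spare, fix $M$ with $c(cM-3)>4C$, and set $\bar\Delta=t_0/C$.

For any perturbed data, $u(\psi)$ is a multiple of $u(\psi^k)$ when $t=t_k$. Thus $r_k$ and $\hat u_k-u$ vanish there. They are smooth functions of $(\alpha_1,\alpha_2)$, of the two independent basis vectors, and of the element matrices and load. Their quotients by $t-t_k$ therefore depend continuously on the design, center, and data. So does the quotient of $m_k-J$.

By compactness, properties 1–3 persist under small perturbations. We may also assume that $|J-\Phi|\le t_0/10$ on $\mathcal C$, and that $-3\le\partial_tJ\le-\frac12$ on the two rectangles.

*Step 3: an invariant set.* Put $J_b(t)=\min_{s\in I_b}J(s,t)$, which is $3$-Lipschitz, and
$$\Omega=\big\{(s,t)\in I_a\times[-t_0,t_0]:\ J(s,t)<\min\{J_b(t),t_0/2\}\big\}.$$
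This set contains a neighborhood of the point with $s\in I_a$, $W(s)=0$, and $t=-0.3t_0$. On $\Omega$, the measure $\chi$ is bounded away from zero.

Let the center lie in $\Omega$, and let an exact candidate $(\hat s,\hat t)$ be accepted. Then $|\hat t|\le2t_0$ and $J(\hat s,\hat t)<t_0/2$, which forces $\hat s\in I_a\cup I_b$.

Suppose $\hat s\in I_b$. Comparison with $(\hat s,t_k)\in\mathcal B_k$, using property 3, shows that $\hat t\le t_k$. But then $J(\hat s,\hat t)\ge J_b(t_k)>J(s_k,t_k)$, contrary to acceptance. Hence $\hat s\in I_a$.

Now compare with $(s_b,t_k-c\Delta_k)\in\mathcal B_k$, where $s_b$ attains $J_b(t_k)$. This gives
$$J(\hat s,\hat t)\le m_k(\hat s,\hat t)+C\Delta_k\le J_b(t_k)-c(cM-3)\Delta_k+C\Delta_k<J_b(\hat t).$$
Finally, $-\hat t-t_0/10\le J(\hat s,\hat t)<\min\{-2\hat t+t_0/10,\ t_0/2\}$ implies $|\hat t|\le t_0$. The new center therefore lies in $\Omega$. ∎

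## Appendix C. Proofs of the cost estimates

### C.1. Proof of Theorem 4

Put $D_k=(\omega G_k/\Lambda)^{1/2}$ and $t=\min\{1,\Delta_k/(\Lambda D_k)\}$. Then $\psi_t\in\mathcal B_k$. Since $m_k\le J$ by (1), the candidate satisfies
$$\operatorname{pred}\ge\theta tG_k,\qquad\operatorname{pred}-\operatorname{ared}\le\Delta_k^2/\omega.$$
If $\Delta_k\le(1-\eta_2)\theta D_k$, then $\operatorname{pred}\ge\theta\Delta_kD_k/\omega$, and hence $\varrho_k\ge\eta_2$. As $D_k$ is nonincreasing, induction gives
$$\Delta_k\ge\gamma_1(1-\eta_2)\theta D_k.$$
Thus $t\ge\gamma_1(1-\eta_2)\theta/\Lambda$, which proves the contraction.

Suppose that $G_k>\epsilon G_0$ after $A$ accepted and $R$ rejected steps. The contraction gives $A=O(\Lambda\log(1/\epsilon))$. The required bound on $R$ follows from
$$\gamma_1(1-\eta_2)\theta\sqrt\epsilon\,D_0\le\Delta_k\le\gamma_3^A\gamma_2^R\Delta_0.$$

Now let $p=1$. Then $J(\psi)=\max_v(2f^Tv-v^TK(\psi)v)$ is convex, which gives Assumption 1.2. Write $(K,u)$, $(K_*,u_*)$, and $(K_t,u_t)$ for the stiffness and state at $\psi^k$, $\psi^*$, and $\psi_t$. First-order optimality gives $u_*^TKu_*\le J(\psi^*)$, so
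$$\|u-u_*\|_K^2=J(\psi^k)-2J(\psi^*)+u_*^TKu_*\le G_k.$$
Moreover, $K_t(u_t-u)=tK_*(u_*-u)$, and any two stiffness matrices are within a factor $\rho_l^{-1}$ of each other. By (1),
$$(J-m_k)(\psi_t)\le\|u_t-u\|_{K_t}^2\le\rho_l^{-2}t^2G_k.$$
Also,
$$(\vartheta_k^{\rm dual})^2\le J-m_k\le\rho_l^{-1}(\vartheta_k^{\rm dual})^2. \tag{13}$$
These bounds verify Assumption 1 for $\vartheta^{\rm dual}$ with $\omega=\rho_l$. The ratio $(\vartheta_k^{\rm res}/\vartheta_k^{\rm dual})^2$ lies between the extreme eigenvalues of $K_{\rm s}$, which gives the claim for $\vartheta^{\rm res}$. ∎

### C.2. Proof of Theorem 5

*Step 1: the objective.* We have $J=\sum_eh(\rho_e)$ with $h=1/\alpha$. On $[0.1,1]$, $h''>0$. On $[0,0.1]$, $h>500$, while the tangent to $h$ at $\frac12$ is below $32$. The excess of $h$ over this tangent is therefore comparable to $(\rho-\frac12)^2$ on $[0,1]$.

Since $h'(\frac12)<0$ and $\sum\rho_e=\sum\psi_e\le N/2$, the minimizer is $\psi^*=\frac12\mathbf 1$. Moreover,
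$$\|\rho^k-\tfrac12\mathbf 1\|^2\le CG_k, \tag{14}$$
and the reverse inequality holds, up to a constant, when the volume constraint is active. If $G_k\le1$, then all $\rho_e^k>0.1$. In that case $J$ is convex on the segment from $\psi^k$ to $\psi^*$, which gives Assumption 1.2.

*Step 2: upper bounds.* By (1),
$$J-m_k\le\sum_e\alpha_e(1/\alpha_e-1/\alpha_e^k)^2\le C\|\rho-\rho^k\|^2. \tag{15}$$
At $\psi_t$, this is at most $Ct^2G_k$ by (14). Inequality (13) holds for every $p$, so $\Lambda=C$ for $\vartheta^{\rm dual}$.

By (5),
$$(\vartheta^{\rm dual})^2/(2N^2)\le(\vartheta^{\rm res})^2\le2(\vartheta^{\rm dual})^2,$$
which gives $\Lambda=CN^2$ for $\vartheta^{\rm res}$. For $\vartheta^{\rm dist}$, combine (14) and (15) with $\|F\|=1$ and $\|F^{-1}\|\le N^2$.

*Step 3: a spurious model decrease.* The lower bounds rest on showing that the ROM always predicts a substantial decrease. Assume $G_k\le1/N$. Put $d=\frac12\mathbf 1-\rho^k$, so that $\|d\|^2\le C/N$. Write $\varepsilon_e=1/\alpha_e^k$ and $\dot\alpha_e=\alpha'(\rho_e^k)$. Products of vectors are taken entrywise.

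Let $X\subset\mathbb R^N$ be the space of strain vectors of $\mathcal V_k$, and let $\Pi$ be the orthogonal projector onto it. Note that $\varepsilon\in X$. Suppose that $v$ and $w=Fv$ satisfy
$$\mathbf 1^Tv=0,\qquad\|v\|_\infty\le\tfrac12,\qquad\Pi(\dot\alpha\varepsilon w)=0,\qquad\|w\|^2\ge cN. \tag{16}$$
The design $\psi(t)=\psi^k+t(\psi^*+v-\psi^k)$ is feasible for $t\in[0,1]$. We claim that, for large $N$ and an absolute $t_1>0$,
$$\operatorname{pred}(\psi(t))\ge ct^2N\qquad(0\le t\le t_1). \tag{17}$$

The change in the vector $\alpha$ is $\delta=t\dot\alpha(d+w)+b$. Each $b_e$ lies between two positive absolute multiples of $t^2(d_e+w_e)^2$, because $\rho^k_e>0.1$. The variational form of the ROM gives
$$m_k(\psi(t))=J(\psi^k)-\sum_e\delta_e\varepsilon_e^2+\max_{x\in X}\sum_e\big(-2\delta_e\varepsilon_ex_e-(\alpha_e^k+\delta_e)x_e^2\big).$$
Hence
$$\operatorname{pred}(\psi(t))\ge\sum_e\delta_e\varepsilon_e^2-\rho_l^{-1}\|\Pi(\delta\varepsilon)\|^2.$$

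In the sum, the term linear in $d$ is nonnegative by convexity. The term linear in $w$ vanishes by (16), since $\varepsilon\in X$. Using (16) again in the projection, we get
$$\operatorname{pred}(\psi(t))\ge(ct^2-Ct^4)\|d+w\|^2-Ct^2\|d\|^2,$$
which proves (17).

We now turn (17) into a bound on the length of the path of centers, as is customary for methods with a sufficient decrease property [16].

*Step 4: the distance-based region.* Let $v$ be constant on each of $\lfloor N/3\rfloor$ disjoint blocks of three consecutive elements, and zero elsewhere. The first three conditions in (16) define a cube cut by at most $N/4+1$ homogeneous equations. At a vertex, at least $\lfloor N/3\rfloor-N/4-1$ block values equal $\pm\frac12$. By (3), $w=v$ at the middle of each block. The last condition in (16) therefore holds as well.

Since $\|\psi(t)-\psi^k\|\le t\sqrt N$, inequality (17) shows that every accepted step satisfies
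$$G_k-G_{k+1}\ge c\,\eta_1\theta\min\{N,\Delta_k^2\}.$$
The left side is at most $1/N$, so for large $N$ the minimum is $\Delta_k^2$. By the Cauchy–Schwarz inequality, $A$ accepted steps move the center by at most $C(AG_0/\eta_1\theta)^{1/2}$.

Let $\phi$ be the unit eigenvector of $F$ with index $N-1$. Its eigenvalue is $\mu\le3N^{-2}$. Start from $\psi^0=\psi^*+s\phi$, with $s>0$ small enough that $\psi^0\in\mathcal C$ and $G_0\le1/N$. Then $G_0\le Cs^2\mu^2$.

If $G_k\le\epsilon_0G_0$, then (14) gives $|\phi^T(\psi^k-\psi^*)|\le C\sqrt{\epsilon_0}\,s$. For a small absolute $\epsilon_0$, the center must have moved by at least $s/2$. Thus $A\ge c\,\eta_1\theta\mu^{-2}\ge c\,\eta_1\theta N^4$.

*Step 5: the residual-based region.* Here $X=\operatorname{span}\{\varepsilon\}$. Write $[x]^2=\sum_{e<N}(x_e-x_{e+1})^2$.

Choose a nonzero combination $v$ of the cosine vectors with indices $1,2,3$ such that $\Pi(\dot\alpha\varepsilon w)=0$ and $w_N=0$. This is possible because there are only two equations. Scale it so that the absolute values of the coefficients sum to $\frac12$. Then (16) holds and $[w]\le CN^{-1/2}$.

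At $\psi(t)$, the ratios in (6) have the form $a_e=1+tH(d_e,w_e,t)$. Here $H$ is a fixed smooth function on $[-\frac12,\frac12]^2\times[0,1]$ with $H(0,0,t)=0$. Therefore
$$[a]+|a_N-1|\le CtN^{-1/2},\qquad\Big|\sum_e\pi_ea_e-1\Big|=\frac{|\sum_e\delta_e\varepsilon_e^2|}{\sum_e\varepsilon_e}\le C\Big(\frac tN+t^2\Big).$$
By (5) and (6), $\|r_k(\psi(t))\|\le CtN^{-1/2}$ for $t\le N^{-1/2}$. With (17), every accepted step satisfies
$$G_k-G_{k+1}\ge c\,\eta_1\theta\min\{1,N^2\Delta_k^2\}.$$
For large $N$, the minimum is again the second term.

Equations (5) and (6) also give $[\log\alpha^{k+1}-\log\alpha^k]\le C\Delta_k$. After $A$ accepted steps, therefore,
$$[\log\alpha^k-\log\alpha^0]\le CN^{-1}(AG_0/\eta_1\theta)^{1/2}. \tag{18}$$

Start from $\psi^*+s\phi$, where $\phi$ is now the unit eigenvector with index $\lfloor N/2\rfloor$ and $s>0$ is small. Its eigenvalue is at least $\frac12$, and $[\phi]\ge1$. Hence $G_0\le Cs^2$ and $[\log\alpha^0]\ge cs$.

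If $G_k\le\epsilon_0G_0$, then (14) gives $[\log\alpha^k]\le C\sqrt{\epsilon_0}\,s$. For a small absolute $\epsilon_0$, the left side of (18) is at least $cs/2$. It follows that $A\ge c\,\eta_1\theta N^2$. ∎

## References

1. M. Yano, T. Huang, and M. J. Zahr. A globally convergent method to accelerate topology optimization using on-the-fly model reduction. arXiv:2004.05756, 2020. Statement numbers refer to the arXiv text.
2. E. Arian, M. Fahl, and E. W. Sachs. Trust-region proper orthogonal decomposition for flow control. Technical Report ICASE-2000-25, 2000.
3. M. J. Zahr, K. T. Carlberg, and D. P. Kouri. An efficient, globally convergent method for optimization under uncertainty using adaptive model reduction and sparse grids. arXiv:1811.00177, 2018.
4. T. Wen and M. J. Zahr. A globally convergent method to accelerate large-scale optimization using on-the-fly model hyperreduction: application to shape optimization. arXiv:2206.09942, 2022.
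5. A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.
6. Y. Yue and K. Meerbergen. Accelerating optimization of parametric linear systems by model order reduction. *SIAM J. Optim.*, 23:1344–1370, 2013.
7. E. Qian, M. Grepl, K. Veroy, and K. Willcox. A certified trust region reduced basis approach to PDE-constrained optimization. *SIAM J. Sci. Comput.*, 39:S434–S460, 2017.
8. T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization. arXiv:2006.09297, 2020.
9. M. J. Zahr and C. Farhat. Progressive construction of a parametric reduced-order model for PDE-constrained optimization. *Int. J. Numer. Methods Eng.*, 102:1111–1135, 2015.
10. M. J. Zahr. *Adaptive Model Reduction to Accelerate Optimization Problems Governed by Partial Differential Equations*. PhD thesis, Stanford University, 2016.
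11. C. Gogu. Improving the efficiency of large scale topology optimization through on-the-fly reduced order model construction. *Int. J. Numer. Methods Eng.*, 101:281–304, 2015.
12. M. Xiao, J. Ma, D. Lu, B. Raghavan, and W. Zhang. Stress-constrained topology optimization using approximate reanalysis with on-the-fly reduced order modeling. *Adv. Model. Simul. Eng. Sci.*, 9:17, 2022.
13. X. Zhang, A. Vasudevan, L. Ju, and Z. Wang. A compact residual-screened local reduced-order model for diffuse-domain shape optimization. arXiv:2611.04864, 2026.
14. G. Rozza, D. B. P. Huynh, and A. T. Patera. Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations. *Arch. Comput. Methods Eng.*, 15:229–275, 2008.
15. S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
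16. H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.
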